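# Sharp Bounds on the Marginal Policy Effects of Means-Tested Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the marginal policy effect (MPE) of an intervention targeted on a second outcome, such as earnings, that itself responds to the policy variable. Conditional independence does not identify this MPE. We derive its identified set under any compact convex restriction on the structural derivatives. One structural model attains the upper bound, and another the lower bound, simultaneously for all progressive policies and all monotone functionals. Under monotone response, the bounds come from minimizing an observable derivative over lower sets, and they have a closed form under affiliation. With two targeting variables, a common best case need not exist.

## 1 Introduction

This paper asks what observational data reveal about the *marginal policy effect* (MPE) of a means-tested intervention. The MPE is the derivative of a feature of the outcome distribution along a small change in a continuous policy variable. Firpo et al. (2009), Rothe (2012) and Martínez-Iriarte et al. (2024) study its identification. Wang, Zhang and Zhang (2025), henceforth WZZ, express it through an outcome-conditioned average of structural derivatives. This reduces its identification to that of the *local average structural derivative* (LASD) of Hoderlein and Mammen (2007).

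In these papers the intervention is a function of the regressors. Many programs are instead targeted on another outcome. For example, training hours may be raised for workers with low earnings, and the program judged by the distribution of health. Earnings respond to training, so they cannot be treated as a covariate. The representation of WZZ then calls for the average derivative of one outcome given both outcomes, which conditional independence does not identify.

Our first contribution is the identified set of this MPE when the pair of structural derivatives lies in a known compact convex set. One might expect the worst case to depend on the eligibility cutoff and on the quantile of interest. It does not. A single model consistent with the data is the worst case for every progressive policy and every monotone functional, and a second model is the best case. Both are computed from shortest paths in the plane of the two outcomes. For other policies and functionals, the bounds are optimal transport costs. We also obtain all testable implications of the restriction, and show that a common best case can fail to exist with two targeting variables.

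Our second contribution concerns monotone responses, with no known bound on their size. The sharp bounds then reduce to a minimization over lower sets. Under affiliation, they are explicit functions of the derivative of the joint conditional distribution function.

The closest earlier work concerns the LASD with several outcomes. Hoderlein and Mammen (2009) note that their scalar result does not extend directly. Kono (2025) exploits the resulting indeterminacy to show that symmetry of the average Slutsky matrix is untestable. Gunsilius and Sithole (2026, Lemma 2.1) state a point-identification formula for the two-outcome LASD; by Proposition 2 below, no such formula holds in the model class studied here. Lee (2009) and Lee and Liu (2024) bound effects within strata defined by a binary selection outcome. Sharp bounds for a single outcome have been obtained under monotone response (Manski, 1997; Côté and Wang, 2026), by optimal transport (Tan et al., 2026), and by path arguments under confounding (Zhang, 2026). To our knowledge, none of this work gives sharp bounds for the effects considered here, or extremal models common to all of them.

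Our tools come from other fields. The link between planar flows, potentials and shortest paths appears in Hassin (1981) and Strang (1983), and the lattice structure of planar flows in Khuller et al. (1993). Lions (1982) represents maximal subsolutions by path costs. The role of lower sets is familiar from Strassen (1965). We turn flows into structural models by the superposition principle (Ambrosio et al., 2008).

Section 2 defines the parameter and Section 3 gives its structural representation. Section 4 derives the bounds, Section 5 discusses computation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Target Parameter

Let $Y$ be the outcome of interest, $S$ the variable used in the means test, and $D$ the policy variable. All three are scalar. Let $X$ be a vector of covariates.

**Definition 1 (Means-Tested Intervention).** A *policy* is a family of measurable maps $\pi_t(d,x,s)$, $t\in[0,1]$, such that $|\pi_t(d,x,s)-d|\le Mt$ for a constant $M$, and
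$$\dot\pi(d,x,s):=\lim_{t\downarrow0}\frac{\pi_t(d,x,s)-d}{t}$$
exists everywhere. The policy replaces $D$ by $D^t:=\pi_t(D,X,S)$, where $S$ is the status quo value. The resulting outcome is $Y^t$. The policy is *progressive* if $\dot\pi$ is nonincreasing in $s$.

**Example 1.** The cutoff policy $\dot\pi=\mathbf 1\{s\le c\}$ is progressive, as is any benefit that tapers with $s$. So is $\dot\pi=\mathbf 1\{s\le c\}-\mathbb P[S\le c]$, whose effect compares a means test with a universal increase of the same cost.

**Definition 2.** For a real-valued functional $\Gamma$, the MPE is $\theta_\Gamma:=\lim_{t\downarrow0}\{\Gamma(F_{Y^t})-\Gamma(F_Y)\}/t$.

Throughout, $\Gamma$ is Hadamard differentiable at $F_Y$ in the norm $\|h\|_\infty+\|h\|_1$, tangentially to continuous $h$, with derivative
$$\Gamma'_{F_Y}(h)=-\int h\,d\lambda .$$
Here $\lambda$ is the sum of a finite signed measure and a signed measure with bounded density. We call $\Gamma$ *monotone* if $\lambda\ge0$.

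**Example 2.** For a quantile $q_\tau$ with $f_Y(q_\tau)>0$, $\lambda$ is a point mass of size $1/f_Y(q_\tau)$ at $q_\tau$. For a finite mean, $\lambda$ is Lebesgue measure. Both functionals are monotone. For the Gini coefficient $GC$, with $0<\mathbb E[Y]<\infty$, $\lambda$ has density $(2F_Y-1-GC)/\mathbb E[Y]$, so $GC$ is not monotone.

## 3 Structural Interpretations

### 3.1 The Model and Its Assumptions

Let $I$ be a compact interval containing the support of $D$. Let $K\subset\mathbb R^2$ be a known nonempty compact convex set.

**Assumption S1.**

(a) $(Y,S)=m(D,X,\varepsilon)$, where $m=(m_1,m_2)$ is measurable and $\varepsilon$ takes values in an arbitrary standard Borel space. For each $(x,e)$, the response $m(\cdot,x,e)$ is absolutely continuous on $I$, with $\partial_dm\in K$ almost everywhere.

(b) $Y^t=m_1(D^t,X,\varepsilon)$. Responses are extended as constants beyond the endpoints of $I$, which amounts to capping the policy there.

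**Assumption S2.** $\varepsilon\perp\!\!\!\perp D\mid X$.

A rectangle $K$ expresses bounds on the sign and size of each effect. Other shapes restrict one effect relative to the other. The remaining conditions involve observables only.

**Assumption R1 (Regularity).**

(a) Given $X$, $D$ has a density that is positive almost everywhere on $I$.

(b) Given $(D,X)=(d,x)$, the pair $(Y,S)$ has a density $f(y,s|d,x)$. Both $f$ and $\dot f:=\partial_df$ are continuous in $(y,s,d)$, and $f+|\dot f|\le\rho(y)\rho(s)$. The function $\rho$ is positive, continuous, even, integrable, and nonincreasing on $[0,\infty)$.

Let $\mathcal M_K$ be the class of models that satisfy S1–S2 and generate the observed distribution of $(Y,S,D,X)$. We write $w=(y,s)$ and often suppress $(d,x)$. For a measurable set $E\subseteq\mathbb R^2$, define its *outflow*
$$G(E):=-\partial_d\,\mathbb P[(Y,S)\in E\mid D=d,X=x]=-\int_E\dot f .$$
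Let $Q_{y,s}:=\{(u,r):u\le y,\ r\le s\}$ and $G(y,s):=G(Q_{y,s})$, allowing infinite arguments. These quantities are identified.

### 3.2 Structural Representation of the MPE

The central unobserved object is the *incidence function*
$$A(y,c|d,x):=f_{Y|D,X}(y|d,x)\;\mathbb E\big[\partial_dm_1\,\mathbf 1\{S\le c\}\,\big|\,Y=y,\,D=d,\,X=x\big].\tag{1}$$
It is the net rate at which individuals with $S\le c$ cross the outcome level $y$ as $d$ rises.

**Definition 3.** Fix $(d,x)$. A Lipschitz function $A$ on $\mathbb R^2$ is *admissible* if $A(y,s)\to0$ as $s\to-\infty$ for each $y$, and
$$\big(\partial_sA,\ \partial_y(G-A)\big)\in f\,K\quad\text{almost everywhere.}\tag{2}$$

**Proposition 1 (Identified Set of the Incidence Function).** *Let R1 hold. The incidence function of every model in $\mathcal M_K$ has a jointly measurable version that is admissible for almost every $(d,x)$. Conversely, every such family is the incidence function of a model in $\mathcal M_K$. The vector in (2) equals $f$ times the two-outcome LASD $\mathbb E[\partial_dm\mid Y,S,D,X]$.*

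We always use the admissible version. It satisfies $A(y,\infty)=G(y,\infty)$, which is the identity of Hoderlein and Mammen (2007).

**Theorem 1 (Structural Representation of $\theta_\Gamma$).** *Under S1, S2 and R1, $(F_{Y^t}-F_Y)/t$ converges uniformly and in $L^1$ to the continuous function*
$$\theta_{id}(y)=-\mathbb E\Big[\int\dot\pi(D,X,s)\,A(y,ds|D,X)\Big].\tag{3}$$
*For almost every $y$, this equals $-f_Y(y)\,\mathbb E[\dot\pi(D,X,S)\,\partial_dm_1\mid Y=y]$. Consequently, $\theta_\Gamma=-\int\theta_{id}\,d\lambda$.*

The conditional expectation is that of WZZ's Theorem 1, with a weight that now depends on $S$. We need a separate proof because their conditions restrict the joint density of the outcome and its structural derivative. The extremal models below need not satisfy those conditions.

For a cutoff policy, (3) gives $\theta_{id}(y)=-\mathbb E[A(y,c|D,X)]$. Exchanging the two outcomes replaces $A$ by $G-A$. Hence the effect on $F_Y(y)$ of targeting $\{S\le c\}$ and the effect on $F_S(c)$ of targeting $\{Y\le y\}$ add up to the identified number $-\mathbb E[G(y,c|D,X)]$. The data show the net outflow from a quadrant, but not how it divides between the two sides.

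## 4 Applying Theorem 1 for Partial Identification

From now on, suppose that the total variation of $\dot\pi(d,x,\cdot)$ is bounded uniformly in $(d,x)$. This holds for progressive policies. Let $\kappa(\cdot|d,x)$ be the Stieltjes measure of $-\dot\pi(d,x,\cdot)$. Integrating (3) by parts gives
$$\theta_\Gamma=\Theta(A):=\theta^\infty+\mathbb E\Big[\iint A(y,s|D,X)\,\kappa(ds|D,X)\,\lambda(dy)\Big],\tag{4}$$
where $\theta^\infty:=\mathbb E[\dot\pi(D,X,\infty)\int G(y,\infty|D,X)\,\lambda(dy)]$ is identified. If the policy ignores $S$, then $\kappa=0$ and (4) is the identification formula of WZZ.

### 4.1 Bounded Responses

Fix $(d,x)$. Put $g:=\partial_yG$ and $h_K(u):=\max_{k\in K}k\cdot u$. Define the *cost* of a polygonal path $\gamma=(\gamma_1,\gamma_2):[0,1]\to\mathbb R^2$ by
$$\ell(\gamma):=\int_0^1\big\{g(\gamma)\,\gamma_1'+f(\gamma)\,h_K(\gamma_2',-\gamma_1')\big\}\,dr .\tag{5}$$
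Let $\Delta(w,w')$ be the infimum of this cost over paths from $w$ to $w'$. With $o_j:=(0,-j)$, set
$$\overline A(w):=\lim_{j\to\infty}\Delta(o_j,w),\qquad \underline A(w):=-\lim_{j\to\infty}\Delta(w,o_j).\tag{6}$$

Adjoin to the plane an isolated point $o$, with $\Delta(o,w):=\overline A(w)$, $\Delta(w,o):=-\underline A(w)$ and $\Delta(o,o):=0$. Given a finite signed measure $\nu$ on $\mathbb R^2$, add an atom at $o$ so that its total mass is zero. Let $\mathcal T(\nu)$ be the least cost of transporting the resulting negative part to the positive part, at unit cost $\Delta$.

**Theorem 2 (Sharp Bounds).** *Let R1 hold.*

*(i) $\mathcal M_K$ is nonempty if and only if, for almost every $(d,x)$, every closed path has nonnegative cost. In that case the limits in (6) exist, and (ii) and (iii) hold.*

*(ii) There are two models in $\mathcal M_K$ with incidence functions $\underline A$ and $\overline A$. For every progressive policy and every monotone $\Gamma$, the identified set of $\theta_\Gamma$ is*
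$$\big[\Theta(\underline A),\ \Theta(\overline A)\big],$$
*and these two models attain its endpoints.*

*(iii) For any policy of uniformly bounded variation and any $\Gamma$ with finite $\lambda$, the identified set is*
$$\big[\theta^\infty-\mathbb E\,\mathcal T(-\lambda\otimes\kappa),\ \ \theta^\infty+\mathbb E\,\mathcal T(\lambda\otimes\kappa)\big],$$
*where the expectation is over $(D,X)$.*

Part (ii) is stronger than sharpness at each quantile. The whole curve of lower bounds is the quantile MPE curve of one model, and that model does not depend on the policy. Worst-case effects are therefore additive across progressive policies, so combining means tests provides no hedge against the lack of identification. Part (iii) covers benefits that phase in and then out. It also covers the Gini coefficient when $Y$ has compact support.

**Remark 1.** Let $D$ be income, let $(Y,S)$ be the demands for two goods, and include prices in $X$. Then $\mathbb E[S\,\partial_dm_1]$ is an income-effect term in the average Slutsky matrix. Suppose $\mathbb E|Y|+\mathbb E|S|<\infty$. Applying part (ii) to the mean and to truncations of $\dot\pi=-s$ shows that the same two models give the sharp bounds on this term within $\mathcal M_K$.

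The extremal responses are Lipschitz, whereas WZZ assume continuous differentiability. When the restriction $K$ has slack, the extra smoothness does not tighten the bounds.

**Proposition 2.** *Let R1 hold with $f>0$. Suppose that some model in $\mathcal M_K$ has a two-outcome LASD that is continuous in $(y,s,d)$ and takes values in the interior of $K$.*

*(i) Every interior point of the intervals in Theorem 2 is attained by a model with continuously differentiable responses.*

*(ii) For almost every $(d,x)$, $\underline A<\overline A$ on all of $\mathbb R^2$. Hence the quantile MPE of a cutoff policy is not point identified at any cutoff or quantile.*

The common extremal models are special to a single targeting variable.

**Proposition 3.** *There is a smooth positive conditional density of three outcomes $(Y,S_1,S_2)$ with the following property. Among the exogenous models with nondecreasing, uniformly Lipschitz responses that generate it, each of the policies $\mathbf 1\{S_1\le\frac12\}$ and $\mathbf 1\{S_2\le\frac12\}$ has largest mean MPE $\eta>0$. In every such model, the two mean MPEs sum to at most $\eta$.*

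### 4.2 Monotone Responses

Often only the signs of the effects are credible. Let $\mathcal M_+:=\bigcup_{n\ge1}\mathcal M_{[0,n]^2}$. In these models both responses are nondecreasing, and their slopes have a finite but unknown bound. A *lower set* is a subset of $\mathbb R^2$ that contains $Q_{y,s}$ whenever it contains $(y,s)$. Define
$$\overline A_+(y,c):=\inf\{G(E):E\text{ a lower set},\ Q_{y,c}\subseteq E\subseteq Q_{y,\infty}\},\tag{7}$$
$$\underline A_+(y,c):=G(y,c)-\inf\{G(E):E\text{ a lower set},\ Q_{y,c}\subseteq E\subseteq Q_{\infty,c}\}.\tag{8}$$

**Theorem 3 (Sharp Bounds under Monotone Response).** *Let R1 hold with $f>0$, and let $\mathcal M_+$ be nonempty. For every progressive policy and every monotone $\Gamma$, the identified set of $\theta_\Gamma$ under $\mathcal M_+$ is an interval with endpoints $\Theta(\underline A_+)$ and $\Theta(\overline A_+)$. Each endpoint is approached along a sequence of models that depends on neither the policy nor $\Gamma$.*

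The validity of (7) is intuitive. Every eligible individual who crosses the level $y$ leaves $E$, and nobody enters a lower set, so $A(y,c)\le G(E)$. The theorem shows that these inequalities give the best possible bounds, and that they can be approached at all $(y,c)$ at once. We do not claim that the endpoints are attained.

**Corollary 1 (Affiliation).** *In Theorem 3, suppose that $\log f(y,s|d,x)$ is supermodular in $(y,s,d)$. Then*
$$\underline A_+(y,c)=\max\{0,\ G(y,c)-G(\infty,c)\},\qquad \overline A_+(y,c)=\min\{G(y,c),\ G(y,\infty)\}.$$

**Example 3.** Given $D=d$, let $Y$ and $S$ be independent normal variables with unit variances and means $d$ and $bd$, where $b\ge0$. A universal shift has mean MPE one. Consider the policy $\dot\pi=\mathbf 1\{S\le bD\}$, which reaches half of the population. The model with constant effects predicts a mean MPE of $1/2$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $u=y-d$. Then
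$$G(y,bd)=\tfrac12\phi(u)+b\phi(0)\Phi(u),\qquad G(y,\infty)=\phi(u),\qquad G(\infty,bd)=b\phi(0).$$
By Corollary 1, the sharp endpoints are $a_b$ and $1-a_b$, where
$$a_b=\int\big(\tfrac12\phi(u)-b\phi(0)\{1-\Phi(u)\}\big)^+du .$$
If $S$ does not respond, then $a_0=1/2$ and the MPE is identified. For $b=0.1$, the endpoints are about $0.41$ and $0.59$. For $b=1$, they are $\frac14-\frac1{2\pi}\approx0.09$ and $\frac34+\frac1{2\pi}\approx0.91$.

### 4.3 Triangular System

**Assumption S3.** $D=h(Z,X,U)$, where $Z$ is observed and $(\varepsilon,U)\perp\!\!\!\perp Z\mid X$. The function $h$ is strictly increasing in the scalar $U$, and $F_{U|X}$ is continuous and strictly increasing on its support.

Let $V:=F_{D|Z,X}(D|Z,X)$ be the control variable of Imbens and Newey (2009).

**Corollary 2.** *Let the data be generated under S1 and S3, and let R1 hold with $(V,X)$ in place of $X$. Under the remaining hypotheses of Theorems 2 and 3, the identified sets based on $(Y,S,D,X,Z)$ are those of these theorems, computed with $(V,X)$ in place of $X$.*

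## 5 Overview of Computation

Under affiliation, the bounds require only $\partial_dF_{Y,S|D,X}$. This is the first step of an unconditional quantile regression, applied to the joint indicator $\mathbf 1\{Y\le y,S\le c\}$.

Without affiliation, (7) is a dynamic program. Take grids $-\infty=y_0<\dots<y_N$ and $s_1<\dots<s_N=\infty$. Starting from $a_{0j}=0$ and $a_{i,N+1}=\infty$, compute
$$a_{ij}=\min\big\{a_{i,j+1},\ \ a_{i-1,j}+G(y_i,s_j)-G(y_{i-1},s_j)\big\}.$$
Then $a_{ij}$ is the minimum in (7) over staircases on the grid, so it is a valid upper bound on $A(y_i,s_j)$. One pass gives the bounds for all grid cutoffs and outcome levels. Exchanging the outcomes gives the lower bounds.

## 6 Conclusion

This paper derives sharp bounds on the MPE when a policy is targeted on a second outcome. The missing information is a single function on the plane, and its identified set has a largest and a smallest element. Two structural models therefore deliver the bounds for all progressive policies and monotone functionals.

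Two questions remain. We have not developed inference for the bounds, which are nonsmooth functions of nonparametric derivatives. With several targeting variables, Proposition 3 shows that the extremal model can depend on the policy, and explicit bounds for that case are open.

## Appendix: Proof of Main Results

Write $L:=\max_{k\in K}|k|$, $R:=\int\rho$, $\rho_0:=\rho(0)$, and $W(d)=(Y(d),S(d)):=m(d,X,\varepsilon)$. By R1, $g(y,s)=-\int_{-\infty}^s\dot f(y,r)\,dr$ is continuous and $|g|\le R\rho(y)$.

**Lemma A1.** *Fix $(d,x)$.*

*(a) Every Lipschitz solution of (2) differs from an admissible function by a constant. Admissible functions satisfy*
$$|A(y,s)|\le L\rho(y)\int_{-\infty}^s\rho,\qquad |(G-A)(y,s)|\le L\rho(s)\int_{-\infty}^y\rho .\tag{A.1}$$
*They extend to $[-\infty,\infty]^2$ and are equicontinuous there, uniformly in $(d,x)$.*

*(b) A field $J$ with $J\in fK$ almost everywhere satisfies $\operatorname{div}J=-\dot f$ in distributions if and only if $J=(\partial_sA,\partial_y(G-A))$ for an admissible $A$.*

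*(c) A function $A$ is a Lipschitz solution of (2) if and only if $A(w')-A(w)\le\ell(\gamma)$ for all $w,w'$ and every path $\gamma$ from $w$ to $w'$.*

*Proof.* (a) By (2), $|\partial_sA|$ and $|\partial_y(G-A)|$ are at most $L\rho(y)\rho(s)$. The integrated bounds hold on almost every vertical and horizontal line, and by continuity on all of them.

The first bound shows that $A(y,-\infty)$ exists. The second, together with $G(y,-\infty)=0$, shows that this limit does not depend on $y$. Subtracting it makes $A$ admissible and gives the first inequality in (A.1). It follows that $G-A\to0$ as $y\to-\infty$, which gives the second. Equicontinuity follows from $|\partial_sA|\le L\rho_0\rho(s)$ and $|\partial_yA|\le(R+L\rho_0)\rho(y)$.

(b) Since $\partial_sg=-\dot f$, the divergence condition says that the bounded field $(g-J_2,J_1)$ has zero curl. On $\mathbb R^2$, this holds if and only if that field is the gradient of a Lipschitz function. Now apply (a).

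(c) Put $J=(\partial_sA,\,g-\partial_yA)$. For $u\in\mathbb R^2$, we have $\nabla A\cdot u=gu_1+J\cdot(u_2,-u_1)$. Since $fK$ is closed and convex, (2) is equivalent to
$$\nabla A\cdot u\le gu_1+f\,h_K(u_2,-u_1)\quad\text{for all }u,\text{ almost everywhere.}$$
Integrate this inequality along almost every translate of a given segment. Continuity then gives the path inequality on the segment itself, and summing gives it on polygonal paths. Conversely, the path inequality on segments makes $A$ Lipschitz. It also gives the displayed inequality wherever $A$ is differentiable. ∎

### A.1 Proof of Proposition 1

Take a model in $\mathcal M_K$. By S2 and R1(a), $W(d)$ has density $f(\cdot|d,x)$ given $X=x$ for almost every $d$. By continuity, this holds for every $d\in I$.

Let $J$ be $f$ times the two-outcome LASD. Convexity gives $J\in fK$. For $\varphi\in C_c^\infty(\mathbb R^2)$ and almost every $(d,x)$,
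$$\int\varphi\dot f=\partial_d\,\mathbb E[\varphi(W(d))\mid X=x]=\int\nabla\varphi\cdot J .$$
Using a countable dense set of test functions, we obtain $\operatorname{div}J=-\dot f$ for almost every $(d,x)$. Lemma A1(b) provides an admissible $A$ with $A(y,c)=\int_{-\infty}^cJ_1(y,s)\,ds$ for almost every $y$. This is (1). The version is jointly measurable because it is the limit of averages of this integral over $[y,y+1/n]$.

For the converse, we use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1):

> Let $(\mu_d)_{d\in I}$ be a weakly continuous family of probability measures on a Euclidean space. Suppose that $\partial_d\mu_d+\operatorname{div}(v\mu_d)=0$ in distributions, for a bounded Borel field $v(d,\cdot)$. Then there is a random absolutely continuous curve $\xi$ with $\xi(d)\sim\mu_d$ for every $d$ and $\xi'(d)=v(d,\xi(d))$ for almost every $d$.

Given an admissible family $A$, choose a Borel function $\beta$ with values in $K$ such that $f\beta$ equals the vector in (2) almost everywhere. Apply the principle to $\mu_d(dw,dx)=f(w|d,x)\,dw\,P_X(dx)$ and $v=(\beta,0)$. The equation holds by Lemma A1(b).

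The $x$-component of $\xi$ is constant; call it $X$. Let $\varepsilon$ be the $w$-component of the curve, and put $m(d,x,e):=e(d)$. Draw $D$ from its observed law given $X$, conditionally independently of $\varepsilon$. This model satisfies S1–S2 and generates the data. Its LASD is $\beta$, so its incidence function is $A$. ∎

### A.2 Proof of Theorem 1

Set $A=0$ for $d\notin I$.

*Step 1: step policies.* Condition on $X=x$. Let $\varphi$ be smooth and nonincreasing, falling from one to zero on $[y,y+1/n]$. For any shift $u$ and any $c\in(-\infty,\infty]$,
$$\mathbb E\big[\mathbf 1\{S(d)\le c\}\{\varphi(Y(d+u))-\varphi(Y(d))\}\big]=\int_0^u\mathbb E\big[\mathbf 1\{S(d)\le c\}\,\varphi'(Y(d+r))\,Y'(d+r)\big]\,dr .$$

Replace $S(d)$ by $S(d+r)$ on the right. The indicator changes only if $|S(d+r)-c|\le L|u|$. Since $W(d+r)$ has density at most $\rho_0^2$ and $\int|\varphi'|=1$, the integrand changes by at most $2L^2\rho_0^2|u|$. After the replacement, the integrand equals $\int\varphi'(z)A(z,c|d+r,x)\,dz$ for almost every $r$. Letting $n\to\infty$ gives
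$$\Big|\mathbb P[Y(d+u)\le y,\,S(d)\le c]-\mathbb P[Y(d)\le y,\,S(d)\le c]+\int_0^uA(y,c|d+r,x)\,dr\Big|\le2L^2\rho_0^2u^2 .$$

By Lebesgue's differentiation theorem, for almost every $(d,x)$,
$$\frac1u\int_0^uA(w|d+r,x)\,dr\to A(w|d,x)$$
at every rational $w$. By equicontinuity, the convergence is uniform in $w$.

Call $p(d,x,s)$ a *step function* if it is constant on each cell $C_i\times E_j$. Here finitely many Borel sets $C_i$ partition the values of $(d,x)$, and finitely many intervals $E_j$ partition $\mathbb R$. Summing over cells, and using S2 and dominated convergence, proves uniform convergence to (3) for the policy $d+tp$.

*Step 2: general policies.* Let $\mu:=P_{D,X}\otimes\rho(s)\,ds$ and $p_t:=(\pi_t-d)/t$. Given $\eta>0$, choose a step function $p$ with $|p|\le M$ and $\int|\dot\pi-p|\,d\mu<\eta^2$. For small $t$, the set $N_t:=\{|p_t-p|>\eta\}$ has $\mu(N_t)\le\eta$. Let $\tilde Y^t$ be the outcome under the policy $d+tp$.

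The indicators of $\{Y^t\le y\}$ and $\{\tilde Y^t\le y\}$ can differ only in two cases:

1. $(D,X,S)\in N_t$ and $|Y-y|\le LMt$. This has probability at most $2LM\rho_0\eta t$.
2. $|\tilde Y^t-y|\le L\eta t$.

For the second case, condition on $(D,X)$. If $S\in E_j$, the shifted value of $S$ lies within $LMt$ of $E_j$. Apply the density bound to the shifted pair on each cell and sum over $j$. This bounds the density of $\tilde Y^t$ by $\rho_0R+O(t)$, so the second case has probability at most $2L\eta t\{\rho_0R+O(t)\}$.

The expressions (3) for $p$ and $\dot\pi$ differ by at most $L\rho_0\eta^2$. Letting $t\downarrow0$ and then $\eta\downarrow0$ proves uniform convergence and the continuity of $\theta_{id}$.

Finally, when $LMt\le1$, we have $|F_{Y^t}(y)-F_Y(y)|/t\le2LMR\,\rho((|y|-1)^+)$. This gives convergence in $L^1$. The conditional expectation formula follows from (1), and the formula for $\theta_\Gamma$ follows from Hadamard differentiability. ∎

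### A.3 Proof of Theorem 2

*(i)* Fix $(d,x)$. If an admissible function exists, closed paths have nonnegative cost by Lemma A1(c).

Conversely, suppose that closed paths have nonnegative cost. Closing a path with a straight segment shows that $\Delta$ is finite. It satisfies the triangle inequality, $\Delta(w,w)=0$, and $\Delta(w,w')\le C|w-w'|$ for a constant $C$. Hence it is continuous. Vertical segments, together with $\Delta(o_j,o_k)+\Delta(o_k,o_j)\ge0$, give
$$|\Delta(o_j,o_k)|\le L\rho_0\int_{\min(j,k)}^\infty\rho .$$

The limits in (6) therefore exist, and both functions tend to zero along $o_k$. By the triangle inequality, both satisfy $A(w')-A(w)\le\Delta(w,w')$. Lemma A1(a) and (c) show that they are admissible. They are measurable in $(d,x)$, because paths may be restricted to have rational intermediate vertices. Proposition 1 now gives (i) and the two models in (ii).

*(ii)* Every admissible $A$ satisfies
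$$-\Delta(w,o_j)\le A(w)-A(o_j)\le\Delta(o_j,w),$$
so $\underline A\le A\le\overline A$. When $\lambda\ge0$ and $\kappa\ge0$, the functional $\Theta$ is nondecreasing in $A$. This gives the bounds. Convex combinations of $\underline A$ and $\overline A$ are admissible, so all intermediate values are attained.

*(iii)* On $\mathbb R^2\cup\{o\}$, the cost $\Delta$ is continuous and satisfies the triangle inequality. It is bounded, because
$$\overline A(w')-\overline A(w)\le\Delta(w,w')\le\overline A(w')-\underline A(w).$$
By Lemma A1(c) and the proof of (ii), the admissible functions are exactly those satisfying
$$A(o)=0,\qquad A(w')-A(w)\le\Delta(w,w')\quad\text{on }\mathbb R^2\cup\{o\}.\tag{A.2}$$

Let $\nu$ be a finite signed measure balanced at $o$. Integrating (A.2) against any transport plan gives $\int A\,d\nu\le\mathcal T(\nu)$.

For a bounded continuous cost on a Polish space, Kantorovich duality (Villani, 2009, Theorem 5.10) states that $\mathcal T(\nu)$ is the supremum of $\int\varphi\,d\nu^+-\int\psi\,d\nu^-$ over bounded continuous pairs with $\varphi(w')-\psi(w)\le\Delta(w,w')$. For such a pair, put
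$$B(w'):=\inf_w\{\psi(w)+\Delta(w,w')\}.$$
Then $\varphi\le B\le\psi$, and $B-B(o)$ satisfies (A.2). Hence $\sup_A\int A\,d\nu=\mathcal T(\nu)$.

The admissible set is closed, bounded and equicontinuous in $C([-\infty,\infty]^2)$, so the supremum is attained. Its graph over $(d,x)$ is Borel, since (A.2) need only be checked on a countable dense set. A Borel objective whose maximum is attained on every section of a Borel set has a universally measurable maximizer (Bertsekas and Shreve, 1978, Proposition 7.50). After modification on a null set, this maximizer is Borel.

Apply this with $\nu=\pm\lambda\otimes\kappa$. Proposition 1, equation (4) and convexity complete the proof. ∎

### A.4 Proof of Proposition 2

Let $\beta^0$ and $A^0$ be the LASD and incidence function of the given model. Put $\mathcal C:=f\,(K-\beta^0)$ and $\nabla^\perp\psi:=(\partial_s\psi,-\partial_y\psi)$. A compactly supported Lipschitz function $\psi$ makes $A^0+\psi$ admissible exactly when $\nabla^\perp\psi\in\mathcal C$ almost everywhere.

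For each $x$, the convex sets $\mathcal C$ vary continuously in $(w,d)$. On each compact set of $(w,d)$ they contain a fixed ball around zero. A small multiple of any smooth bump can therefore be added to or subtracted from $A^0$. This proves (ii).

For (i), let $A$ be any admissible family and let $\psi:=A-A^0$. By (A.1), $|\psi|\le2LR\min\{\rho(y),\rho(s)\}$. Hence, for $\eta\in(0,1)$,
$$\psi_\eta:=(1-\eta)\operatorname{sgn}(\psi)\,(|\psi|-\eta)^+$$
is supported in a compact set that does not depend on $(d,x)$. It satisfies $\nabla^\perp\psi_\eta\in(1-\eta)\mathcal C$.

Extend $\psi_\eta$ by zero for $d\notin I$, and let $\psi_{\eta,n}$ be its mollification in $(w,d)$ at radius $1/n$. On a compact set, $(1-\eta)\mathcal C(w',d')\subseteq\mathcal C(w,d)$ whenever the two points are close enough. Thus, for each $x$, $\nabla^\perp\psi_{\eta,n}\in\mathcal C$ for all large $n$. At those $x$ where this fails, replace $\psi_{\eta,n}$ by zero.

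The field $\beta=\beta^0+\nabla^\perp\psi_{\eta,n}/f$ is continuous in $(w,d)$. The curves constructed from it in Section A.1 are therefore continuously differentiable. By Lebesgue differentiation, equicontinuity and dominated convergence, $\Theta(A^0+\psi_{\eta,n})\to\Theta(A)$ as $n\to\infty$ and then $\eta\downarrow0$. Convex combinations of continuous fields are continuous, so every interior point is attained. ∎

### A.5 Proof of Proposition 3

Let $D$ be uniform on $I=[0,1]$, with no covariates. Let $\varphi_a$ be the translate by $a\in\mathbb R^3$ of a smooth density supported in the ball of radius $1/4$. With $f_0$ the standard normal density on $\mathbb R^3$, put
$$f(\cdot|d)=f_0+\eta d\,\big\{\varphi_{(1,1,1)}+\varphi_{(0,1,1)}-\varphi_{(0,0,1)}-\varphi_{(0,1,0)}\big\},$$
where $\eta>0$ is small enough that $f\ge f_0/2$. In every model, $\mathbb E[\partial_dm_1]=\eta$. By dominated convergence, the mean MPE of policy $j$ is $\mathbb E[\partial_dm_1\mathbf 1\{S_j\le\frac12\}]$, which is at most $\eta$.

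Associate with a move $a\to a'$ the field $\eta(a'-a)\int_0^1\varphi_{a+r(a'-a)}\,dr$. Its divergence is $\eta(\varphi_a-\varphi_{a'})$. Let $J$ be the sum of these fields over the moves
$$(0,0,1)\to(1,0,1)\to(1,1,1)\qquad\text{and}\qquad(0,1,0)\to(0,1,1).$$
Then $\operatorname{div}J=-\dot f$, and $J/f$ is nonnegative and bounded. The superposition principle gives a model in which policy 1 has effect $\eta$. By symmetry, another model gives policy 2 effect $\eta$.

In any monotone model, the events $\{Y(d)\le y,\ S_1(d)\le\frac12,\ S_2(d)\le\frac12\}$ shrink as $d$ rises. Their probabilities are constant in $d$, so almost nobody leaves them. Applying this to every rational $y$ shows that $\partial_dm_1=0$ almost surely for individuals eligible under both policies. The two effects therefore sum to at most $\mathbb E[\partial_dm_1]=\eta$. ∎

### A.6 Proof of Theorem 3

A subscript $n$ refers to $K=[0,n]^2$. Choose $n_0$ such that $\mathcal M_{[0,n_0]^2}$ is nonempty, and let $A^0$ be the incidence function of a model in it. Fix $(d,x)$ and $w=(y,c)$. The sequence $\overline A_n(w)$, $n\ge n_0$, is nondecreasing. We show that its limit is $\overline A_+(w)$.

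*Step 1: validity.* An admissible $A$ is nondecreasing in $s$, and $G-A$ is nondecreasing in $y$. Consider a staircase $E=\bigcup_{j=1}^kQ_{u_j,b_j}$, where $-\infty=u_0<\dots<u_k=y$ and $b_1\ge\dots\ge b_k\ge c$. Then
$$G(E)=\sum_j\{G(u_j,b_j)-G(u_{j-1},b_j)\}\ge\sum_j\{A(u_j,b_j)-A(u_{j-1},b_j)\}\ge A(y,c).$$
Up to a null set, every lower set in (7) is the region below a nonincreasing function. It is therefore a limit of staircases in the measure $|\dot f|\,dw$. Hence $\overline A_n(w)\le\overline A_+(w)$.

*Step 2: nearly optimal paths are nearly monotone.* Fix $T$ with $w\in(-T+1,T-1)^2$. By (6) and $A^0(o_j)\to0$, there is a path from some $o_j$ with $j>T$ to $w$ whose cost plus $A^0(o_j)$ is at most $\overline A_n(w)+1/n$.

Let $w_n$ be the last point of this path on the boundary of $[-T,T]^2$, and let $\gamma$ be the part from $w_n$ to $w$. Applying Lemma A1(c) to $A^0$ on the earlier part gives
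$$A^0(w_n)+\ell_n(\gamma)\le\overline A_n(w)+1/n .\tag{A.3}$$
The same lemma gives $A^0(w_n)+\ell_{n_0}(\gamma)\ge A^0(w)\ge0$. For $K=[0,n]^2$,
$$h_K(\gamma_2',-\gamma_1')=n\{(\gamma_2')^++(\gamma_1')^-\}.$$
Subtracting the two inequalities and using Step 1, we obtain
$$(n-n_0)\int f(\gamma)\{(\gamma_2')^++(\gamma_1')^-\}\le\overline A_+(w)+1 .$$
Since $f$ is bounded away from zero on the square, the total upward and leftward movement $e_n:=\int\{(\gamma_2')^++(\gamma_1')^-\}$ tends to zero.

*Step 3: a lower set from the path.* Let $\hat\gamma$ be the path that ends at $w$ and has velocity $((\gamma_1')^+,-(\gamma_2')^-)$. It moves only to the right and downward. It stays within $e_n$ of $\gamma$, and $\int(\gamma_1')^+\le2T+e_n$. Since $g$ is bounded and locally uniformly continuous,
$$\int g(\hat\gamma)\hat\gamma_1'=\int g(\gamma)\gamma_1'+o(1)\le\ell_n(\gamma)+o(1).$$

Let $\hat w=(\hat y,\hat s)$ be the starting point of $\hat\gamma$. The lower set $E_n:=\bigcup_rQ_{\hat\gamma(r)}$ is allowed in (7), and
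$$G(E_n)=G(\hat w)+\int g(\hat\gamma)\hat\gamma_1' .$$
By (A.3) and the Lipschitz continuity of $A^0$,
$$\overline A_+(w)\le G(E_n)\le\overline A_n(w)+(G-A^0)(\hat w)+o(1).$$

We have $\hat y\le y$ and $\hat s\ge c$, and $\hat w$ is within $e_n$ of the boundary of the square. For large $n$, therefore, either $\hat y\le-T+1$ or $\hat s\ge T-1$. In both cases, (A.1) bounds $(G-A^0)(\hat w)$ by a quantity that does not depend on $n$ and vanishes as $T\to\infty$. Letting $n\to\infty$ and then $T\to\infty$ proves $\overline A_n\uparrow\overline A_+$.

*Step 4: conclusion.* By (2) and (A.1), exchanging $Y$ and $S$ maps the admissible functions bijectively by $A\mapsto G-A$. Steps 1–3 for the exchanged problem give $\underline A_n\downarrow\underline A_+$.

By Theorem 2(ii), the identified set is the increasing union of the intervals $[\Theta(\underline A_n),\Theta(\overline A_n)]$. All the incidence functions lie between $0$ and $G(y,\infty)=A^0(y,\infty)$, which is $\lambda$-integrable by (A.1), uniformly in $(d,x)$. Dominated convergence gives the endpoints. The extremal models for $[0,n]^2$ form the required sequences. ∎

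### A.7 Proof of Corollary 1

Let $H:=(-\infty,y]\times(c,\infty)$. Each set in (7) has the form $Q_{y,c}\cup E'$, where $E'\subseteq H$ and $\mathbf 1_{E'}$ is nonincreasing on $H$. Supermodularity implies that $-\dot f/f$ is nonincreasing in $(y,s)$.

Under a log-supermodular density on a rectangle, two bounded nonincreasing functions have nonnegative covariance (Karlin and Rinott, 1980). By truncation, one of the two may be merely integrable. Applying this to $f$ conditioned on $H$ gives
$$G(E')\ge\frac{\int_{E'}f}{\int_Hf}\,G(H)\ge\min\{0,G(H)\}.$$
The infimum in (7) is thus attained at $E'=\emptyset$ or $E'=H$. The argument for (8) is symmetric. ∎

### A.8 Proof of Corollary 2

Under S3, $V=F_{U|X}(U|X)$, so $\varepsilon\perp\!\!\!\perp Z\mid(V,X)$ and $D$ is a function of $(Z,V,X)$. Hence S2 holds given $(V,X)$, and the bounds are valid. Moreover, the density of $(Y,S)$ given $(Z,V,X)$ is $f(\cdot|D,V,X)$.

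For sharpness, keep $(Z,X,U)$ and $h$. Draw the curve $\varepsilon$ of Section A.1 given $(V,X)$, conditionally independently of $Z$. The structural function $m(d,x,e)=e(d)$ does not involve $V$, and $(\varepsilon,U)\perp\!\!\!\perp Z\mid X$. This triangular model reproduces the distribution of all observables and has the prescribed incidence function. ∎

## References

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Bertsekas, D. P., and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.

Côté, B., and Wang, R. (2026). "Probability of worthwhile effect of monotone-response treatments." arXiv:2607.14414.

Firpo, S., Fortin, N. M., and Lemieux, T. (2009). "Unconditional quantile regressions." *Econometrica*, 77(3), 953–973.

Gunsilius, F., and Sithole, L. (2026). "Nonparametric testability of Slutsky symmetry." arXiv:2505.05603, version of February 2026.

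Hassin, R. (1981). "Maximum flow in (s,t) planar networks." *Information Processing Letters*, 13(3), 107.

Hoderlein, S., and Mammen, E. (2007). "Identification of marginal effects in nonseparable models without monotonicity." *Econometrica*, 75(5), 1513–1518.

Hoderlein, S., and Mammen, E. (2009). "Identification and estimation of local average derivatives in non-separable models without monotonicity." *The Econometrics Journal*, 12(1), 1–25.

Imbens, G. W., and Newey, W. K. (2009). "Identification and estimation of triangular simultaneous equations models without additivity." *Econometrica*, 77(5), 1481–1512.

Karlin, S., and Rinott, Y. (1980). "Classes of orderings of measures and related correlation inequalities. I." *Journal of Multivariate Analysis*, 10(4), 467–498.

Khuller, S., Naor, J., and Klein, P. (1993). "The lattice structure of flow in planar graphs." *SIAM Journal on Discrete Mathematics*, 6(3), 477–490.

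Kono, H. (2025). "Untestability of average Slutsky symmetry." arXiv:2501.18923.

Lee, D. S. (2009). "Training, wages, and sample selection: Estimating sharp bounds on treatment effects." *Review of Economic Studies*, 76(3), 1071–1102.

Lee, Y.-Y., and Liu, C.-A. (2024). "Lee bounds with a continuous treatment in sample selection." arXiv preprint.

Lions, P.-L. (1982). *Generalized Solutions of Hamilton–Jacobi Equations*. Pitman.

Manski, C. F. (1997). "Monotone treatment response." *Econometrica*, 65(6), 1311–1334.

Martínez-Iriarte, J., Montes-Rojas, G., and Sun, Y. (2024). "Unconditional effects of general policy interventions." *Journal of Econometrics*, 238(2), 105570.

Rothe, C. (2012). "Partial distributional policy effects." *Econometrica*, 80(5), 2269–2301.

Strang, G. (1983). "Maximal flow through a domain." *Mathematical Programming*, 26, 123–143.

Strassen, V. (1965). "The existence of probability measures with given marginals." *Annals of Mathematical Statistics*, 36(2), 423–439.

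Tan, J., Blanchet, J., and Syrgkanis, V. (2026). "Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport." arXiv:2604.12263.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, Z., Zhang, Y., and Zhang, Z. (2025). "Structural representations and identification of marginal policy effects." arXiv:2506.11694.

Zhang, J. (2026). "Sharp bounds on continuous treatment effects under unobserved confounding." arXiv:2610.33278.
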